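\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathbf{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Tw}{\boldsymbol{T}}
\newcommand{\Co}{\boldsymbol{C}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\Vert #1\Vert_2}

\begin{document}

\title{A Direct Comparison of Sampling Sets\\
in Graphon Signal Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we give a simpler proof of the theorem of Parada-Mayorga and
Ribeiro that compares sampling sets on graphs of different sizes. The theorem
says that when two sampling sets induce the same subset of $[0,1]$, the
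normalized removable constants of their complements differ by at most the
distance between the induced graphon shift operators. The original proof
identifies each graph constant with a graphon constant through an
eigenfunction expansion and then compares the two graphons. We instead carry
one test signal from the first graph to the second. This takes only Bessel's
inequality and the triangle inequality, and it involves neither eigenvalues
nor removable constants of graphons. The two intermediate theorems of the
original proof, and the convergence theorem for graph sequences, are special
cases of the same argument. The argument also extends to sampling sets that
induce different subsets of $[0,1]$.
\end{abstract}

\section{Introduction}

Recovering a bandlimited signal from its values on a few nodes is a basic
problem of graph signal processing (GSP)~\cite{pesenson,chen,anis}.
Pesenson's \emph{removable sets}~\cite{pesenson} attach to each sampling set a
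constant that certifies bandwidths for which it is a \emph{uniqueness set}.
Optimizing this constant on a large graph is expensive, so it is useful to
know whether a set chosen on a small graph keeps its quality on a larger one.
Graphons~\cite{lovasz} provide a common domain for this question.
Parada-Mayorga and Ribeiro~\cite{pmr} developed graphon sampling for the
adjacency operator, while Le, Ruiz and Jegelka~\cite{lrj} and F\"uhr and
Ghandehari~\cite{fg} obtained sampling and consistency theorems for graphon
Laplacians. Removable sets have since been extended to
multigraphs~\cite{multi}.

In this paper, we revisit the main result of~\cite{pmr}, the comparison of
the removable constants of two arbitrary graphs~\cite[Thm.~6]{pmr}. The only
earlier proof we know is the original one, which has three stages. The first
relates the constant of a graph to that of its induced
graphon~\cite[Thm.~5, App.~C]{pmr}. It uses the spectral theorem for compact
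operators, a cited correspondence between graph and graphon eigenpairs, and
the expansion of a squared sum of eigenvectors. The second compares two
graphons~\cite[Thm.~4, App.~D]{pmr}, and the third combines the
two~\cite[App.~E]{pmr}. Our main contribution replaces all three stages:

\begin{itemize}
\item[\textbf{(C1)}] We prove the comparison theorem, with its original
hypotheses and constants, by one chain of inequalities in the node domain
(Theorem~\ref{thm_main}).
\end{itemize}

\noindent The whole proof of \textbf{(C1)} is Appendix~\ref{app_main}. It
needs no result about graphons or their spectra. The point is that an
inequality between two suprema only requires turning each competitor in one
into a competitor in the other. We do this by spreading a signal over the
intervals of the first graph and averaging it over those of the second.
Either operation can be skipped, which gives the second contribution:

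\begin{itemize}
\item[\textbf{(C2)}] We show that the same chain proves the comparison of two
graphons, the graph--graphon identity, and the convergence of removable
constants~\cite[Thms.~4, 5 and~7]{pmr} (Theorem~\ref{thm_mixed}).
\end{itemize}

\noindent Thus \textbf{(C2)} reverses the logical order of~\cite{pmr}. The
identity with the longest proof there becomes the case of distance zero.
Since our test signal is explicit, we can also truncate it, with the
following result:

\begin{itemize}
\item[\textbf{(C3)}] We compare sampling sets whose induced subsets of
$[0,1]$ are different (Theorem~\ref{thm_unequal}).
\end{itemize}

The ingredients are known, and what we add is their arrangement. Relating
graphs through sampling and interpolation operators on a common space is the
approach of Levie et al.~\cite{levie} to the transferability of filters. The
correspondence between a matrix and its step kernel is standard; see Maskey,
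Levie and Kutyniok~\cite[Sec.~4.1]{maskey} and Parada-Mayorga, Wang and
Ribeiro~\cite{pooling}. The triangle inequality is used as
in~\cite[App.~D]{pmr}.

Sections~\ref{sec_gsp} and~\ref{sec_wsp} fix the notation for graphs and
graphons. Section~\ref{sec_results} states and discusses the results,
Section~\ref{sec_examples} gives cases of equality, and
Section~\ref{sec_conc} concludes. The proofs are collected in the appendices.

\section{Graph Signal Processing}\label{sec_gsp}

Let $G$ be a weighted undirected graph, possibly with loops, on the nodes
$V(G)=\{1,\ldots,N\}$. Its signals are the vectors $\x\in\mathbb{R}^N$ with
the Euclidean norm, and its shift operator is the adjacency matrix $\A$. For
$\omega>0$, the space $\mathcal{PW}_\omega(G)$ of bandlimited signals is the
span of the eigenvectors of $\A$ whose eigenvalues have absolute value at
least $\omega$. A sampling set $\cS\subset V(G)$ is a \emph{uniqueness set}
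for this space if two of its signals that agree on $\cS$ are always equal.
The following constant measures the quality of $\cS$.

\begin{definition}\label{def_lambda}
The removable constant of the complement of $\cS$ is
\begin{equation}\label{eq_lambda}
\Lambda_{\cS^c}=\sup\left\{\norm{\A\x}:\ \norm{\x}\le1,\
\x=0\text{ on }\cS\right\}.
\end{equation}
\end{definition}

In~\cite{pmr} this constant is introduced as the infimum of the $\Lambda>0$
such that $\norm{\A\x}<\Lambda\norm{\x}$ for all nonzero $\x$ supported in
$\cS^c$. Every number above the supremum in~\eqref{eq_lambda} has this
property and no number below it does, so the definitions agree.

\section{Graphons and Induced Representations}\label{sec_wsp}

By a graphon we mean a bounded, symmetric, measurable function
$W:[0,1]^2\to\mathbb{R}$. The usual restriction $0\le W\le1$ will be needed
only in Theorem~\ref{thm_unequal}. Signals on $W$ are the functions
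$\f\in L_2([0,1])$, and the shift operator is
\begin{equation}\label{eq_T}
(\Tw_W\f)(u)=\int_0^1W(u,v)\f(v)\,dv .
\end{equation}
For operators, $\norm{\cdot}$ is the operator norm. Bandlimited signals,
uniqueness sets and removable constants are defined as in
Section~\ref{sec_gsp}, with $\Tw_W$ in place of $\A$. We allow any measurable
$\cS\subset[0,1]$, which covers the open removable sets of~\cite{pmr}, and we
disregard sets of measure zero.

To represent a graph with $N$ nodes, partition $[0,1]$ into consecutive
intervals $I_1,\ldots,I_N$ of length $1/N$, with indicator functions
$\chi_{I_i}$.

\begin{definition}\label{def_induced}
The graphon induced by $G$ and the set induced by $\cS_G\subset V(G)$ are
\begin{equation}\label{eq_induced}
\begin{aligned}
W_G(u,v)&=\sum_{i,j=1}^N\A(i,j)\chi_{I_i}(u)\chi_{I_j}(v),\\
\cS_{W_G}&=\bigcup_{i\in\cS_G}I_i .
\end{aligned}
\end{equation}
\end{definition}

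The functions $\e_i=\sqrt N\chi_{I_i}$ have unit norm and disjoint supports,
so they are orthonormal. We denote by $\Co\f\in\mathbb{R}^N$ the vector of
coefficients
\begin{equation}\label{eq_C}
(\Co\f)(i)=\langle\f,\e_i\rangle=\sqrt N\int_{I_i}\f(v)\,dv .
\end{equation}
Notice that $\e_i$ and $\Co$ depend on $N$ but not on the edges of $G$.

\section{Sampling Sets: From One Graph to Another}\label{sec_results}

We begin with the main theorem, in the full form given in~\cite{pmr}.

\begin{theorem}[{\cite[Thm.~6]{pmr}}]\label{thm_main}
For $k=1,2$, let $G_k$ be a graph with $N_k$ nodes and induced graphon $W_k$.
Let $\cS_{G_k}\subset V(G_k)$ induce the set $\cS_{W_k}$, and write
\[
\Lambda_k=\Lambda_{\cS_{G_k}^c},\qquad
\delta=\norm{\Tw_{W_1}-\Tw_{W_2}} .
\]
If $\cS_{W_1}=\cS_{W_2}$, then $\theta_1\le\Lambda_1\le\theta_2$, where
\begin{align}
\theta_1&=\max\left\{0,\ \frac{N_1}{N_2}\Lambda_2-N_1\delta\right\},\\
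\theta_2&=\min\left\{N_1\norm{\Tw_{W_1}},\
\frac{N_1}{N_2}\Lambda_2+N_1\delta\right\}.
\end{align}
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app_main}.
\end{proof}

Apart from the bounds $0\le\Lambda_1\le N_1\norm{\Tw_{W_1}}$,
Theorem~\ref{thm_main} is the symmetric statement
\begin{equation}\label{eq_sym}
\left|\frac{\Lambda_1}{N_1}-\frac{\Lambda_2}{N_2}\right|\le\delta .
\end{equation}

The proof works equally well when one or both graphs are replaced by
graphons. To say this precisely, we assign to a graphon $W$ the data $N=1$,
$\A=\Tw_W$ and $\Co=\mathrm{Id}$, and we let $W$ and its sampling sets induce
themselves.

\begin{theorem}\label{thm_mixed}
With this convention, Theorem~\ref{thm_main} holds when each of $G_1,G_2$ is
a graph or a graphon. In particular:
\begin{itemize}
\item[(a)] For two graphons $W_1,W_2$ with a common sampling set,
\[
\max\{0,\Lambda_2-\delta\}\le\Lambda_1\le
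\min\{\norm{\Tw_{W_1}},\Lambda_2+\delta\}.
\]
\item[(b)] For a graph $G$ with $N$ nodes and any
$\mathcal{R}_G\subset V(G)$ with induced set $\mathcal{R}_{W_G}$, we have
$\Lambda_{\mathcal{R}_G}=N\Lambda_{\mathcal{R}_{W_G}}$.
\item[(c)] Let $W$ be a graphon and let $G_1,G_2,\ldots$ be graphs whose
sampling sets all induce the same set $\cS_W$. Then
\[
\big|\Lambda_{\cS_{W_{G_i}}^c}-\Lambda_{\cS_W^c}\big|
\le\norm{\Tw_{W_{G_i}}-\Tw_W},
\]
so $\Lambda_{\cS_{W_{G_i}}^c}\to\Lambda_{\cS_W^c}$ whenever the right-hand
side tends to zero.
\end{itemize}
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app_mixed}.
\end{proof}

Parts (a), (b) and (c) contain Theorems~4, 5 and~7 of~\cite{pmr},
respectively. In (c) it does not matter how the graphs were generated.

\begin{remark}\normalfont
The computation for (b) in~\cite[App.~C]{pmr} is carried out for step signals
induced by graph signals. The supremum defining
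$\Lambda_{\mathcal{R}_{W_G}}$, however, also includes signals that vary
inside the intervals $I_i$. The inequality
$N\Lambda_{\mathcal{R}_{W_G}}\le\Lambda_{\mathcal{R}_G}$ therefore needs an
averaging step that is not written there. In our proof, Bessel's inequality
is that step.
\end{remark}

\subsection{Inheritance of Uniqueness Sets}

For completeness, we record what the comparison means for sampling. The
passage from removable constants to uniqueness is Pesenson's
argument~\cite{pesenson}, as adapted in~\cite[Thms.~2 and~3]{pmr}, and we
have not changed it.

\begin{theorem}\label{thm_unique}
In the setting of Theorem~\ref{thm_main} or Theorem~\ref{thm_mixed}, the set
$\cS_{G_1}$ is a uniqueness set for $\mathcal{PW}_\omega(G_1)$ whenever
$\omega>\Lambda_1$, and hence whenever $\omega>N_1(\Lambda_2/N_2+\delta)$.
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app_unique}.
\end{proof}

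A constant computed on a small graph $G_2$, together with a bound on
$\delta$, thus certifies a sampling set on a large graph $G_1$. This is the
only result in which eigenvectors occur, and they enter through the
definition of $\mathcal{PW}_\omega$.

\subsection{Effects of a Mismatch Between the Sampling Sets}

The hypothesis $\cS_{W_1}=\cS_{W_2}$ can be restrictive. If $N_1$ and $N_2$
are coprime, the two partitions have no interior endpoint in common, so the
sampling sets must be both empty or both full. The next result removes the
hypothesis. We denote Lebesgue measure by $\mu$.

\begin{theorem}\label{thm_unequal}
With the notation of Theorem~\ref{thm_main}, suppose that $0\le W_2\le1$.
Then, for arbitrary sampling sets,
\begin{equation}\label{eq_unequal}
\frac{\Lambda_1}{N_1}\le\frac{\Lambda_2}{N_2}+\delta+
\sqrt{\mu(\cS_{W_2}\setminus\cS_{W_1})}.
\end{equation}
\end{theorem}

\begin{proof}
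Given in Appendix~\ref{app_unequal}.
\end{proof}

Theorem~\ref{thm_unequal} applies when a sampling set of $G_2$ is rounded to
the partition of $G_1$, as in~\cite[Alg.~1]{pmr}. Only the part of
$\cS_{W_2}$ that is lost in the rounding contributes to the bound.

\section{Closed-Form Examples}\label{sec_examples}

Two examples show that the bounds are attained. Let $\A_k$ be the adjacency
matrix of $G_k$, let $\mathbf{b}_k$ be the indicator vector of $\cS_{G_k}^c$,
and put $r=1-\mu(\cS_{W_1})$.

\medskip
\noindent\textbf{Equal induced sets}: Suppose that $\cS_{W_1}=\cS_{W_2}$, and
take $\A_k=a_k\mathbf{b}_k\mathbf{b}_k^{\mathsf T}$ with $a_k\in[0,1]$. Then
$\Lambda_k=a_k\norm{\mathbf{b}_k}^2=a_krN_k$. The kernel $W_1-W_2$ equals
$a_1-a_2$ on $\cS_{W_1}^c\times\cS_{W_1}^c$ and zero elsewhere, so
$\delta=|a_1-a_2|r$. Hence~\eqref{eq_sym} is an equality.

\medskip
\noindent\textbf{Different induced sets}: Let all entries of $\A_1$ and
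$\A_2$ equal one, and take $\cS_{G_2}=V(G_2)$. Then $\delta=\Lambda_2=0$.
Since $\norm{\A_1\x}=\sqrt{N_1}\,|\mathbf{b}_1^{\mathsf T}\x|$ for $\x$
vanishing on $\cS_{G_1}$, we have $\Lambda_1=N_1\sqrt r$.
Hence~\eqref{eq_unequal} is an equality.

\section{Conclusions and Discussion}\label{sec_conc}

We proved the comparison theorem of~\cite{pmr} by moving one signal between
two graphs. Spreading and averaging do not increase its norm and keep it zero
on the sampling set, while changing the operator costs at most $\delta$. The
graph--graphon identity and the convergence of removable constants follow
from the same observation.

Since nothing is diagonalized, the proofs of Theorems~\ref{thm_main},
\ref{thm_mixed} and~\ref{thm_unequal} never use symmetry. These theorems
therefore hold for directed graphs as well, with~\eqref{eq_lambda} as the
definition of the constant. Like the theorems of~\cite{pmr}, they compare
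given sampling sets. They do not assert that a transferred set is optimal on
the new graph.

\appendices

\section{Proof of Theorem~\ref{thm_main}}\label{app_main}

\begin{proof}
For any graph $G$ and any $\f\in L_2([0,1])$, the
definitions~\eqref{eq_T}--\eqref{eq_C} give
\[
\Tw_{W_G}\f=\sum_{i,j}\A(i,j)\langle\f,\chi_{I_j}\rangle\chi_{I_i}
=\frac1N\sum_i(\A\Co\f)(i)\,\e_i .
\]
The $\e_i$ are orthonormal, so
\begin{equation}\label{eq_norm}
\norm{\Tw_{W_G}\f}=\frac{\norm{\A\Co\f}}{N}.
\end{equation}

Write $\A_k$ and $\Co_k$ for the matrix and the coefficient map of $G_k$. Let
$\x$ be a signal on $G_1$ that vanishes on $\cS_{G_1}$ and has
$\norm{\x}\le1$. Using the functions $\e_i$ of $G_1$, put
\[
\f=\sum_i\x(i)\e_i,\qquad \y=\Co_2\f .
\]
Then $\Co_1\f=\x$, $\norm{\f}\le1$, and $\f$ vanishes on
$\cS_{W_1}=\cS_{W_2}$. Hence $\y$ vanishes on $\cS_{G_2}$ by~\eqref{eq_C},
and $\norm{\y}\le1$ by Bessel's inequality. By~\eqref{eq_norm}, the triangle
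inequality and~\eqref{eq_lambda},
\begin{equation}\label{eq_chain}
\begin{aligned}
\frac{\norm{\A_1\x}}{N_1}=\norm{\Tw_{W_1}\f}
&\le\norm{\Tw_{W_2}\f}+\delta\\
&=\frac{\norm{\A_2\y}}{N_2}+\delta\le\frac{\Lambda_2}{N_2}+\delta .
\end{aligned}
\end{equation}
Also $\norm{\Tw_{W_1}\f}\le\norm{\Tw_{W_1}}$, so the supremum over $\x$ gives
$\Lambda_1\le\theta_2$. Exchanging the graphs gives
$\Lambda_2/N_2\le\Lambda_1/N_1+\delta$, which together with $\Lambda_1\ge0$
is $\theta_1\le\Lambda_1$.
\end{proof}

\section{Proof of Theorem~\ref{thm_mixed}}\label{app_mixed}

\begin{proof}
For a graphon, \eqref{eq_norm} holds by our convention. The argument of
Appendix~\ref{app_main} then applies with $\f=\x$ if $G_1$ is a graphon, and
with $\y=\f$ if $G_2$ is a graphon.

Part (a) is the case of two graphons. For (b), compare $G$ with $W_G$, using
the sampling set $V(G)\setminus\mathcal{R}_G$ and its induced set
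$[0,1]\setminus\mathcal{R}_{W_G}$. Here $\delta=0$, so~\eqref{eq_sym} gives
$\Lambda_{\mathcal{R}_G}/N=\Lambda_{\mathcal{R}_{W_G}}$. Part (c)
is~\eqref{eq_sym} for the pair $W_{G_i}$, $W$.
\end{proof}

\section{Proof of Theorem~\ref{thm_unique}}\label{app_unique}

\begin{proof}
Let $\z$ be the difference of two signals in $\mathcal{PW}_\omega(G_1)$ that
agree on $\cS_{G_1}$. Write $\z=\sum_j\z_j$, where $\A_1\z_j=\lambda_j\z_j$
and the $\lambda_j$ are distinct with $|\lambda_j|\ge\omega$. The $\z_j$ are
orthogonal because $\A_1$ is self-adjoint. Since $\z$ vanishes on
$\cS_{G_1}$,
\[
\omega^2\norm{\z}^2\le\sum_j\lambda_j^2\norm{\z_j}^2
=\norm{\A_1\z}^2\le\Lambda_1^2\norm{\z}^2 .
\]
If $\omega>\Lambda_1$, this forces $\z=0$. The last assertion follows
from~\eqref{eq_sym}.
\end{proof}

\section{Proof of Theorem~\ref{thm_unequal}}\label{app_unequal}

\begin{proof}
Take $\x$ and $\f$ as in Appendix~\ref{app_main}, so that $\f$ vanishes on
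$\cS_{W_1}$. Put $D=\cS_{W_2}\setminus\cS_{W_1}$ and $\g=\chi_D\f$. The
signal $\f-\g$ vanishes on $\cS_{W_2}$ and has norm at most one. As in
Appendix~\ref{app_main}, \eqref{eq_norm} and Bessel's inequality give
$\norm{\Tw_{W_2}(\f-\g)}\le\Lambda_2/N_2$. By the Cauchy--Schwarz inequality,
\[
|(\Tw_{W_2}\g)(u)|\le\int_D|\f(v)|\,dv\le\sqrt{\mu(D)}
\]
for every $u$. Thus $\norm{\Tw_{W_2}\f}\le\Lambda_2/N_2+\sqrt{\mu(D)}$.
Insert this in the first line of~\eqref{eq_chain}, which holds for arbitrary
sampling sets, and take the supremum over $\x$.
\end{proof}

\begin{thebibliography}{11}

\bibitem{pesenson}
I.~Pesenson, ``Sampling in Paley--Wiener spaces on combinatorial graphs,''
\emph{Trans. Amer. Math. Soc.}, vol.~360, no.~10, pp.~5603--5627, 2008.

\bibitem{chen}
S.~Chen, R.~Varma, A.~Sandryhaila, and J.~Kova\v{c}evi\'c, ``Discrete signal
processing on graphs: Sampling theory,'' \emph{IEEE Trans. Signal Process.},
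vol.~63, no.~24, pp.~6510--6523, 2015.

\bibitem{anis}
A.~Anis, A.~Gadde, and A.~Ortega, ``Efficient sampling set selection for
bandlimited graph signals using graph spectral proxies,'' \emph{IEEE Trans.
Signal Process.}, vol.~64, no.~14, pp.~3775--3789, 2016.

\bibitem{lovasz}
L.~Lov\'asz, \emph{Large Networks and Graph Limits}. American Mathematical
Society, 2012.

\bibitem{pmr}
A.~Parada-Mayorga and A.~Ribeiro, ``Sampling and uniqueness sets in graphon
signal processing,'' arXiv:2401.06279, 2024.

\bibitem{lrj}
T.~Le, L.~Ruiz, and S.~Jegelka, ``A Poincar\'e inequality and consistency
results for signal sampling on large graphs,'' in \emph{Proc. ICLR}, 2024,
arXiv:2311.10610.

\bibitem{fg}
H.~F\"uhr and M.~Ghandehari, ``Consistent sampling of Paley--Wiener functions
on graphons,'' in \emph{Proc. SampTA}, 2025, arXiv:2502.05691.

\bibitem{multi}
A.~Parada-Mayorga, ``Sampling of signals on multigraphs: From removable and
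uniqueness sets to spectral proxies,'' arXiv:2610.25643, 2026.

\bibitem{levie}
R.~Levie, W.~Huang, L.~Bucci, M.~M.~Bronstein, and G.~Kutyniok,
``Transferability of spectral graph convolutional neural networks,''
arXiv:1907.12972, 2019.

\bibitem{maskey}
S.~Maskey, R.~Levie, and G.~Kutyniok, ``Transferability of graph neural
networks: An extended graphon approach,'' arXiv:2109.10096, 2021.

\bibitem{pooling}
A.~Parada-Mayorga, Z.~Wang, and A.~Ribeiro, ``Graphon pooling for reducing
dimensionality of signals and convolutional operators on graphs,''
\emph{IEEE Trans. Signal Process.}, vol.~71, pp.~3577--3591, 2023.

\end{thebibliography}

\end{document}
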